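# A Short Proof of the Maximal Prime Subgraph Decomposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of a theorem of Olesen and Madsen. Take a junction tree of a minimal triangulation of a finite graph, and merge neighbouring cliques whenever their separator is incomplete in the original graph. The resulting clusters are exactly the maximal prime subgraphs of that graph, under the usual convention that the empty set is a complete separator of a disconnected graph. The proof assumes only that no single fill-in edge can be removed. Its main step is to root the junction tree at a clique containing a supposed complete separator and to examine a farthest clique meeting both sides. No theory of minimal separators or elimination orderings is needed. We close with a comparison to earlier arguments.

## Introduction

Decomposition by complete separators splits a graph into pieces on which many hard problems can be solved separately (Tarjan 1985). The canonical pieces are the maximal prime subgraphs, also called atoms (Leimer 1993).

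For Bayesian networks, (Olesen & Madsen 2001) observed that these pieces can be read off a junction tree. If the tree comes from a minimal triangulation of the moral graph, it suffices to merge cliques across the separators that are incomplete in the moral graph. This is their main result, Theorem 2. The corresponding theorem for connected undirected graphs appears in (Berry, Pogorelcnik, & Simonet 2014), where the resulting tree is called an atom tree.

The substance of the theorem is that each merged cluster is prime. We prove this by one extremal choice in the given junction tree. The only preparation is the known fact that each fill-in edge lies in at least two cliques, and we include its short proof. The argument applies to every finite undirected graph, connected or not, and it uses no cited result.

## Definitions and Notation

Throughout, $G=(V,E)$ is a finite simple undirected graph with $V\neq\emptyset$, and $G(U)$ is the subgraph induced by $U\subseteq V$. For a Bayesian network, take $G$ to be the moral graph.

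### Triangulations and Junction Trees

A set of vertices is *complete* if its members are pairwise adjacent, and a *clique* is a maximal complete set. A graph is *triangulated* if it has no chordless cycle of length at least four.

A *triangulation* of $G$ is a set $T$ of new edges, the *fill-in edges*, such that $G^T=(V,E\cup T)$ is triangulated. As in (Olesen & Madsen 2001), $T$ is *minimal* if deleting any one fill-in edge from $G^T$ leaves a graph that is not triangulated. In particular, every inclusion-minimal triangulation is minimal in this sense.

Fix a minimal triangulation $T$ and a *junction tree* $\mathcal T_{min}$ for it. This is a tree whose nodes are the cliques of $G^T$ and which satisfies:

**(J)** For any two cliques $K$ and $K'$, every clique on the path between them contains $K\cap K'$.

We call the edges of the tree *links*. The *separator* of a link $KK'$ is $K\cap K'$. From now on, unless stated otherwise, "clique" refers to $G^T$ and "complete" refers to $G$.

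Deleting a link with separator $Z$ leaves two subtrees. Let $W'$ and $W''$ be the unions of their respective cliques, the *sides* of the link. By (J), and because each edge of $G$ lies in a clique,

$$W'\cap W''=Z,\quad\text{and no edge of } G \text{ joins } W'\setminus Z \text{ to } W''\setminus Z. \tag{1}$$

### Maximal Prime Subgraphs

A *decomposition* of $G(U)$ is a partition $(A,S,B)$ of $U$ such that $A$ and $B$ are non-empty, $S$ is complete, and no edge of $G$ joins $A$ to $B$. If there is none, $U$ and $G(U)$ are *prime*. If $U$ is inclusion-maximal among prime sets, $G(U)$ is a *maximal prime subgraph*.

As is standard, $S$ may be empty. The wording in (Olesen & Madsen 2001) asks for three non-empty sets, but their theorem requires the standard convention. Otherwise the two ends of a three-vertex path would form a maximal prime subgraph, although they do not form a cluster.

## Identifying Maximal Prime Subgraphs

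The construction to be proved correct is the following.

**Algorithm 1 [Olesen & Madsen]**

1. Start from $\mathcal T_{min}$, regarding each clique as a cluster.
2. While some link has an incomplete separator, contract it and replace the clusters at its ends by their union.
3. Return the resulting tree $\mathcal T_{MPD}$. □

By (1), a contraction does not change the separator of any other link. The output can therefore be described directly. Delete from $\mathcal T_{min}$ all links with complete separators, and call the remaining subtrees *groups*. Each group yields one cluster of $\mathcal T_{MPD}$, the union of its cliques. The tree $\mathcal T_{MPD}$ again has the junction tree property, since the nodes containing a given vertex stay connected under contraction.

Minimality enters only through the next lemma. It is the easy direction of known results of (Rose, Tarjan, & Lueker 1976) and (Frydenberg & Lauritzen 1989).

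**Lemma 1.** *If a clique $K$ contains both ends of a fill-in edge $ab$, then so does a neighbour of $K$ in the same group.*

*Proof.* By minimality, $G^T-ab$ has a chordless cycle of length at least four. In $G^T$ this cycle has $ab$ as its only chord. The chord splits it into two chordless cycles of $G^T$, which must be triangles $abx$ and $aby$. The vertices $x$ and $y$ are not adjacent in $G^T$, so one of them, say $x$, lies outside $K$. Hence a clique $K^*\supseteq\{a,b,x\}$ differs from $K$.

By (J), the neighbour of $K$ on the path to $K^*$ contains $a$ and $b$. Its intersection with $K$ is therefore incomplete, so it lies in the group of $K$. □

We can now prove the theorem.

**Theorem 2 [Olesen & Madsen].** *Let $\mathcal T_{min}$ be any junction tree for any minimal triangulation of a finite graph $G$. The clusters returned by Algorithm 1 are exactly the vertex sets of the maximal prime subgraphs of $G$.*

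*Proof.* **1. Every cluster is prime.** Suppose that the cluster of a group $\Gamma$ has a decomposition $(A,S,B)$. Call a clique of $\Gamma$ *mixed* if it meets both $A$ and $B$.

A mixed clique exists. Otherwise $\Gamma$ contains a clique that meets $A$ and a clique that misses $A$ (any clique of $\Gamma$ meeting $B$). Since $\Gamma$ is connected, two such cliques are neighbours. The first misses $B$ and the second misses $A$, so their separator lies in $S$ and is complete. This contradicts the definition of a group.

Since $S$ is complete, some clique $R$ contains it. Root $\mathcal T_{min}$ at $R$, and let $K$ be a mixed clique farthest from $R$. If $K=R$, choose any $a\in K\setminus S$. Otherwise $K$ has a parent $P$, and we choose $a\in K\setminus P$, which is possible because cliques are maximal. Here too $a\notin S$, since (J) gives
$$K\cap S\subseteq K\cap R\subseteq P.$$
By symmetry assume $a\in A$, and pick $b\in K\cap B$. Then $ab$ is a fill-in edge. By Lemma 1, some neighbour of $K$ in $\Gamma$ contains $a$ and $b$, and so is mixed. As it contains $a$, it is not the parent of $K$. It is therefore farther from $R$ than $K$ is, a contradiction.

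**2. Every prime set lies in a cluster.** Let $U$ be prime, and take a smallest subtree of $\mathcal T_{min}$ whose cliques cover $U$. Consider any link of this subtree, with separator $Z$ and sides $W'$ and $W''$. The link cuts the subtree into two parts. Both parts cover $Z$ and neither covers $U$, so $U$ meets both $W'\setminus Z$ and $W''\setminus Z$. If $Z$ were complete, (1) would give a decomposition of $G(U)$ with middle set $U\cap Z$. Thus every link of the subtree has an incomplete separator, and the subtree lies in one group.

**3. No cluster lies in another.** Given two different groups, let $KK'$ be the link by which the path from the first to the second leaves the first, with $K$ in the first. Any vertex of the non-empty set $K\setminus K'$ belongs to the first cluster and, by (J), not to the second.

By steps 1 and 2, a maximal prime set lies in a prime cluster and hence equals it. Conversely, let $C$ be a cluster, which is prime by step 1, and let $U\supseteq C$ be prime. By step 2, $U$ lies in a cluster, and by step 3 that cluster is $C$. Hence $U=C$. □

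In particular, the clusters do not depend on the minimal triangulation, the junction tree, or the order of contractions. Lemma 1 also gives Proposition 4, Theorem 5 and Corollary 6 of (Olesen & Madsen 2001) at once.

**Corollary 3.** *In the setting of Theorem 2, a cluster is a clique of $G$ if and only if its group consists of a single clique of $G^T$.*

*Proof.* If the group has a link, the cluster contains an incomplete separator. If the group is a single clique $K$, then $K$ contains no fill-in edge by Lemma 1, so $K$ is complete in $G$. It is maximal in $G$ because it is maximal in $G^T$. □

**Example 1 [Four-cycle]**
Let $G$ be the cycle with vertices $p,q,r,s$ in this order, and let $T=\{pr\}$. The cliques are $\{p,q,r\}$ and $\{p,r,s\}$. Their separator $\{p,r\}$ is incomplete, so they merge into the prime cluster $V$. Neither clique is itself prime, since each induces a three-vertex path in $G$. □

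## Comparison with Existing Proofs

The proof in (Olesen & Madsen 2001) rests on their Lemma 1, which asserts that every clique of $\mathcal T_{min}$ is prime in the moral graph. It then distinguishes three possible positions of a complete separator within a cluster. Example 1 shows that this lemma is false as stated. The same configuration occurs in their Asia example, where the clique $BLS$ induces a path. The proof above needs neither that lemma nor the case analysis.

The theorem can also be derived from the theory of minimal separators. For a connected graph and an inclusion-minimal triangulation, that route uses three results:

- The separators of a junction tree are the minimal separators of $G^T$ (Blair & Peyton 1993).
- Those that are complete in $G$ are exactly the complete minimal separators of $G$ (see Berry, Pogorelcnik, & Simonet 2010).
- Decomposition along complete minimal separators yields the maximal prime subgraphs (Leimer 1993).

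None of these is used here. The atom tree theorem of (Berry, Pogorelcnik, & Simonet 2014) belongs to this theory. We rely on its restatement in (Berry & Simonet 2016, Theorem 5.4) and have not compared the original proof with ours line by line.

The shortest alternative we know uses the familiar fact that no fill-in edge of a minimal triangulation crosses a complete separator. To exclude mixed cliques in this way, one must:

1. extend the decomposition of the cluster to a decomposition of all of $G$;
2. delete all fill-in edges that cross it, and verify that the remaining graph is triangulated;
3. invoke the theorem of (Rose, Tarjan, & Lueker 1976) that if a non-empty set of fill-in edges can be removed, then a single one can.

The last item can be omitted if inclusion-minimality is assumed from the start, but it is needed for the theorem as Olesen and Madsen state it. Lemma 1 and the choice of a farthest mixed clique replace all three items. No second decomposition or second triangulation is constructed.

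Several ingredients of our proof are old. The four-cycle argument of Lemma 1 goes back to (Rose, Tarjan, & Lueker 1976) and also appears in (Culbertson, Guralnik, & Stiller 2017, proof of Theorem 8). Choosing a vertex of a clique outside its parent is the usual junction tree device for finding the simplicial vertices of (Dirac 1961); see (Blair & Peyton 1993). Steps 2 and 3 of the proof are standard reasoning about tree decompositions; see (Diestel 1990). The contribution is the extremal argument in step 1, which we have not seen used for this theorem.

## Conclusion

We have proved from the definitions that merging a junction tree of a minimal triangulation across its incomplete separators yields exactly the maximal prime subgraphs of a finite graph. The only consequence of minimality required is that each fill-in edge lies in two cliques. Once the tree is rooted at a clique containing a supposed complete separator of a cluster, every mixed clique has a mixed child, which is impossible in a finite tree.
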